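# Linear Fisher markets in $\widetilde O(nm)$ strongly polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a faster strongly polynomial algorithm for computing an exact equilibrium of a linear Fisher market with $n$ buyers and goods and $m$ positive utilities. The algorithm is deterministic and runs in $O(n\log n\,(m+n\log n))$ time. This is at least a factor $n$ below the bounds of Orlin (2010) and Végh (2012). With only $g$ goods, it can be implemented in $O(ng^2\log^2 n)$ time.

Both bounds remain valid for quasi-linear buyers and for sellers with earning limits. For spending constraint utilities with $m$ segments, the running time is $O(m^2\log^2 m)$. These results follow from one theorem on network flows. In a strongly connected uncapacitated network with linear arc costs and no negative cycle, let the supplies be nondecreasing functions of the node prices, either all affine or all exponential. Then an equilibrium can be found in the time needed for $O(n\log n)$ shortest path computations. This matches Orlin's bound for fixed supplies.

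## 1 Introduction

The linear Fisher market is a basic model of price formation. Buyers with fixed budgets and linear utilities compete for divisible goods. One seeks prices at which every good sells out when each buyer spends her budget optimally. Eisenberg and Gale [9] described the equilibria by a convex program, and Devanur et al. [8] gave the first combinatorial polynomial time algorithm. Shmyrev [21] showed that the problem is a min cost flow problem with convex costs at the nodes. It is therefore a special case of Samuelson's spatial price equilibrium problem [20].

Let $n$ be the number of buyers and goods, and let $m$ be the number of positive utilities. The first strongly polynomial algorithm is due to Orlin [17] and takes $O(n^4\log n)$ time. Végh [24] obtained $O(n^4+n^2(m+n\log n)\log n)$ within a general framework for separable convex flows. His framework also solves markets with spending constraint utilities [23] in $O(mn^3+m^2(m+n\log n)\log m)$ time, where $m$ now counts segments. Cole and Gkatzelis [5] gave a strongly polynomial algorithm for markets with earning limits. Garg, Taherijam and Vazirani [11] recently adapted Orlin's algorithm to quasi-linear buyers, the setting of the Arctic auction. The almost-linear time flow algorithms [3] have running times that depend on the number of digits in the data.

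**Our contribution.** We compute an exact equilibrium deterministically, within the following strongly polynomial bounds.

1. $O(n\log n\,(m+n\log n))$ for linear Fisher markets, with or without quasi-linear buyers and earning limits.
2. $O(ng^2\log^2 n)$ for the same markets when there are $g$ goods.
3. $O(m^2\log^2 m)$ for spending constraint utilities.

The first bound equals that of Orlin [16] for uncapacitated min cost flows. Thus, letting supplies respond to prices adds nothing to that running time. We also solve min cost flow problems whose convex quadratic arcs all meet one node. For these the first bound holds with $n$ increased by the number of capacitated or quadratic arcs.

The starting point is the accounting in Orlin's max flow algorithm [18], which was developed further by Dadush et al. [7]. There, the work in an improvement phase is governed by a set of *critical* nodes, and a node cannot stay critical for long. This accounting does not carry over directly to markets. A change of prices changes the supplies, so any node can look unbalanced in any phase although no contraction is imminent. The algorithms of [17, 24] accordingly allow $O(n)$ augmentations in each of $O(n\log n)$ phases.

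We overcome this in three steps.

- We define critical nodes in terms of the unknown exact solution. A rounded equilibrium then lies within $k+1/2$ flow units of that solution, where $k$ is the number of critical nodes. The algorithm never identifies these nodes.
- We augment only when prices alone cannot restore the balance, and always between the pair of nodes with the largest gain. The number of augmentations then equals the distance travelled.
- We skip empty scales using a data structure that needs only $O(1)$ shortest path computations per contraction.

Scaling with contraction of abundant arcs, and a tolerance slightly below one flow unit, come from [16]. Proximity theorems for separable convex problems go back to Hochbaum and Shanthikumar [12]. Our version is sensitive to the number of critical nodes. The monotonicity behind the second step is familiar from successive shortest paths and from steepest descent for M-convex functions [15]. Scales are also skipped in [17, 24], by other computations. The flow formulations of the market models are those of [2, 4, 21].

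Our method needs the nonlinear costs to sit at the nodes. It gives no improvement for general separable quadratic flows, for which see [6, 24].

Section 2 contains definitions and basic lemmas. Section 3 proves the proximity bound, and Section 4 describes an improvement phase. Section 5 treats contraction, and Section 6 shows how to skip scales. Section 7 proves the main theorem. Section 8 gives a faster implementation on a compact network. Sections 9 and 10 derive the results on capacitated flows and on markets.

## 2 Definitions and basic lemmas

A *supply network* is a directed graph $G=(N,A)$ with $n\ge2$ nodes, $m$ arcs and a *root* $r$. Arc $(i,j)$ has a real cost $c_{ij}$ and no capacity. Let $C=\max|c_{ij}|$. Until Section 9 we assume that $G$ is strongly connected and has no negative cycle. The input has no loops or parallel arcs, so $n\le m\le n^2$.

Every node $i\ne r$ has a *supply function*
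$$S_i(p)=a_i\varphi(p)+b_i,\qquad a_i\ge0 .$$
The network is *affine* if $\varphi(p)=p$, and *exponential* if $\varphi(p)=e^p$. Node $i\neq r$ is *elastic* if $a_i>0$.

In an exponential network, every cost or price $p$ is given and stored as $e^p$. Adding two such numbers is then a multiplication. Running times count the four arithmetic operations and comparisons; no logarithm or exponential is ever evaluated. Appendix B bounds the size of the numbers.

A *flow* is a vector $x\ge0$ on $A$. We write $z_i(x)$, or $z_i$, for the outflow of node $i$ minus its inflow. A price vector $y$ is *feasible* if $y_r=0$ and $y_j-y_i\le c_{ij}$ for every arc. An arc is *tight* if equality holds. By strong connectivity, feasible prices satisfy $|y_i|\le nC$.

A pair $(x,y)$ is *compatible* if $y$ is feasible and every arc with positive flow is tight. A compatible pair is a *$\delta$-equilibrium* if
$$|z_i(x)-S_i(y_i)|\le\delta\qquad\text{for all } i\ne r .$$
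An *equilibrium* is a $0$-equilibrium. The root has a fixed price and may supply or absorb any amount.

**Lemma 1.** *A vector $y$ is the price vector of an equilibrium if and only if it minimizes $\Phi(y)=\sum_{i\ne r}\int_0^{y_i}S_i(p)\,dp$ over the feasible prices. In particular, an equilibrium exists.*

*Proof.* The function $\Phi$ is convex and differentiable, and the feasible prices form a nonempty polytope. Take $x_{ij}$ as the multiplier of the constraint $y_j-y_i\le c_{ij}$. The Karush–Kuhn–Tucker conditions then say exactly that $(x,y)$ is an equilibrium. □

Let $x$ and $x'$ be flows with net outflows $z$ and $z'$. By flow decomposition [1], $x-x'$ is a sum of positive flows on simple paths and cycles with the following properties.

- An arc $e$ is traversed forward only if $x_e>x'_e$, and backward only if $x_e<x'_e$.
- Each path starts at a node with $z_i>z'_i$ and ends at a node with $z_j<z'_j$.
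- The paths having $i$ as an endpoint carry $|z_i-z'_i|$ units in total.

Hence all the paths together carry $\frac12\|z-z'\|_1$ units.

**Lemma 2. (Comparison lemma).** *Let $(x,y)$ and $(x',y')$ be compatible pairs, and let $h=y-y'$. Then $h$ is nondecreasing along every path and cycle in the decomposition of $x-x'$. Every arc on one of the cycles is tight for both $y$ and $y'$.*

*Proof.* Consider a step from $v$ to $w$. If it uses $(v,w)$ forward, then $x_{vw}>0$, and so $y_w-y_v=c_{vw}\ge y'_w-y'_v$. If it uses $(w,v)$ backward, then $x'_{wv}>0$, and so $y'_v-y'_w=c_{wv}\ge y_v-y_w$. In both cases $h_w\ge h_v$. Around a cycle all of these inequalities are equalities. □

## 3 Critical nodes and proximity

**Lemma 3. (Proximity lemma).** *Let $(x,y)$ be a $\delta$-equilibrium and $(x^*,y^*)$ an equilibrium, with net outflows $z$ and $z^*$. Let $Q=\{i\ne r:|z_i-z_i^*|\le\delta\}$. Then*
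$$\tfrac12\|z-z^*\|_1\le\sum_{i\in Q}|z_i-z^*_i| .$$

*Proof.* It suffices to show that every path in the decomposition of $x-x^*$ has an endpoint in $Q$. Suppose a path runs from $i\notin Q$ to $j\notin Q$, and let $h=y-y^*$.

If $i\ne r$, then $S_i(y_i)\ge z_i-\delta>z_i^*=S_i(y_i^*)$, and so $h_i>0$. Similarly, $h_j<0$ if $j\ne r$. Since $h_r=0$ and $i\ne j$, we obtain $h_i>h_j$. This contradicts Lemma 2. □

The case $\delta=0$ shows that all equilibria have the same vector $z^*$. We define the *distance* of a flow as
$$\rho(x)=\tfrac12\|z(x)-z^*\|_1 .$$
Two equilibrium flows differ only by cycles. Lemma 2 therefore shows that every equilibrium flow is compatible with every equilibrium price vector.

Let $\varepsilon=1/(2n)$. A *$\Delta$-rounded equilibrium* is a $(1-\varepsilon)\Delta$-equilibrium in which every arc flow is a multiple of $\Delta$. A node $i\ne r$ is *$\Delta$-critical* if $|z_i^*|\ge\varepsilon\Delta$.

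**Lemma 4.** *Let $(x,y)$ be a $\Delta$-rounded equilibrium, and suppose there are $k$ $\Delta$-critical nodes. Then $\rho(x)\le(k+\frac12)\Delta<n\Delta$. If $k=0$, then $z(x)=0$.*

*Proof.* Apply Lemma 3 with $\delta=(1-\varepsilon)\Delta$. A critical node of $Q$ contributes at most $\Delta$ to the sum. A noncritical node $i\in Q$ has $|z_i|<\Delta$, and hence $z_i=0$. It contributes $|z_i^*|<\varepsilon\Delta$. So the noncritical nodes contribute less than $\Delta/2$ in total. This proves the first claim.

If $k=0$, then $\rho(x)<\Delta/2$ and $\frac12\|z^*\|_1\le\sum_{i\ne r}|z_i^*|<\Delta/2$. Thus $\frac12\|z\|_1<\Delta$. The entries of $z$ are multiples of $\Delta$ with sum zero, so they all vanish. □

## 4 Improvement phases

The input of a *$\Delta$-improvement phase* is a compatible pair whose arc flows are multiples of $\Delta$. The phase transforms it into a $\Delta$-rounded equilibrium.

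Fix a number $R>nC$. For $i\ne r$ and real $q$, define
$$P_i(q)=\begin{cases}-R&\text{if } q\le S_i(-R),\\ R&\text{if } q>S_i(-R)\text{ and } q\ge S_i(R),\\ S_i^{-1}(q)&\text{otherwise.}\end{cases}$$
Let $P_r(q)=0$. Each $P_i$ is nondecreasing. For $i\neq r$ and $|p|<R$,
$$p\le P_i(q)\ \Rightarrow\ S_i(p)\le q,\qquad p\ge P_i(q)\ \Rightarrow\ S_i(p)\ge q. \tag{1}$$
With $\delta=(1-\varepsilon)\Delta$, each node has an *ask price* and a *bid price*:
$$\mathrm{ask}(i)=P_i(z_i+\delta),\qquad \mathrm{bid}(i)=P_i(z_i-\delta).$$

The *residual network* contains every arc of $G$. It also contains the reversal, at cost $-c_{ij}$, of every arc $(i,j)$ with positive flow. Let $d_x$ denote its distances. The *gain* of a pair $(i,j)$ is
$$\mathrm{bid}(j)-\mathrm{ask}(i)-d_x(i,j).$$
A pair with positive gain has $i\ne j$.

A function $\pi$ on $N$ is *valid* if $\pi(w)-\pi(v)$ is at most the cost of $(v,w)$ for every residual arc. In that case $\pi-\pi(r)$ is compatible with $x$. We use two valid functions:
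$$f(v)=\min_i\{\mathrm{ask}(i)+d_x(i,v)\},\qquad \bar f(v)=\max_j\{\mathrm{bid}(j)-d_x(v,j)\}.$$
Here $f$ is the largest valid function that is at most $\mathrm{ask}$, and $\bar f$ is the smallest valid function that is at least $\mathrm{bid}$. Only $f$ is computed.

**Procedure** *balance*$(x,y,\Delta)$;

1. compute $f$ and a pair $(i,j)$ of maximum gain
2. **if** the gain is at most $0$ **then return** $(x,f)$
3. send $\Delta$ units from $i$ to $j$ along a shortest residual path
4. **go to** 1

Step 1 is one run of Dijkstra's algorithm with initial labels $\mathrm{ask}$, after which we choose $j$ to maximize $\mathrm{bid}(j)-f(j)$. Nonnegative reduced costs come from $y$ in the first iteration, and from the preceding $f$ afterwards. So an iteration takes $O(m+n\log n)$ time [10].

**Lemma 5.** *Procedure balance terminates with a $\Delta$-rounded equilibrium. If it starts with flow $x^0$ and ends with flow $x^1$, it makes at most $(\rho(x^0)+\rho(x^1))/\Delta$ augmentations.*

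*Proof.* We first show that no node is the origin of one augmentation and the destination of another. Consider an augmentation from $i$ to $j$. Its gain is maximum and positive, so
$$f(j)=\mathrm{ask}(i)+d_x(i,j)<\mathrm{bid}(j),\qquad \bar f(i)=\mathrm{bid}(j)-d_x(i,j)>\mathrm{ask}(i). \tag{2}$$
It follows that $f(i)=\mathrm{ask}(i)$ and $\bar f(j)=\mathrm{bid}(j)$, and that the path is tight for both functions. Hence $f$ and $\bar f$ remain valid after the augmentation.

Use primes for values after the augmentation. Only the ask and bid prices of $i$ and $j$ change, and
$$\mathrm{bid}'(i)=P_i(z_i+\varepsilon\Delta)\le\mathrm{ask}(i)\le\mathrm{ask}'(i),$$
$$\mathrm{ask}'(j)=P_j(z_j-\varepsilon\Delta)\ge\mathrm{bid}(j)\ge\mathrm{bid}'(j).$$
Together with (2), these inequalities give $f\le\mathrm{ask}'$ and $\bar f\ge\mathrm{bid}'$ at every node. Therefore $f'\ge f$ and $\bar f'\le\bar f$.

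We also have $\mathrm{bid}'(i)\le f(i)$. This inequality persists until $i$ is next an endpoint, because $f$ never decreases. By (2), node $i$ cannot then be a destination. Likewise $\mathrm{ask}'(j)\ge\bar f(j)$ persists, and $j$ cannot be an origin when it is next an endpoint. So every node keeps its role.

Suppose the procedure did not terminate. Then some pair $(i,j)$ would be used infinitely often. Eventually $\mathrm{ask}(i)=R$ unless $i=r$, and $\mathrm{bid}(j)=-R$ unless $j=r$. For prices $y$ compatible with the current flow, the gain is at most $(\mathrm{bid}(j)-y_j)-(\mathrm{ask}(i)-y_i)\le0$. This is a contradiction.

At termination $\mathrm{bid}\le f\le\mathrm{ask}$. In particular $f(r)=0$, so $(x^1,f)$ is compatible and $|f(i)|<R$. By (1), it is a $\delta$-equilibrium. Since nodes keep their roles, the number of augmentations is exactly $\|z(x^1)-z(x^0)\|_1/(2\Delta)$. The triangle inequality completes the proof. □

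## 5 Abundant arcs and contraction

At the end of a $\Delta$-improvement phase, an arc is *abundant* if its flow is at least $n\Delta$. By Lemma 4, such a flow exceeds $\rho(x)$.

**Lemma 6.** *If $(x,y)$ is compatible and $x_e>\rho(x)$, then $e$ is tight for every equilibrium price vector.*

*Proof.* Let $(x^*,y^*)$ be an equilibrium. If $x_e^*>0$, then $e$ is tight for $y^*$. Otherwise $x_e-x^*_e$ exceeds the total flow on the paths in the decomposition of $x-x^*$. So $e$ lies on one of the cycles, and Lemma 2 applies. □

To *contract* such an arc $e=(v,w)$, choose offsets with $o_w-o_v=c_{vw}$, one of which is zero. If the root is an endpoint, its offset is zero. All other nodes have offset zero. Replace each cost $c_{ij}$ by $c_{ij}+o_i-o_j$, merge $v$ and $w$ into a new node, and delete the loops. The new node is the root if $v$ or $w$ was. Otherwise its supply function is
$$S_v(p+o_v)+S_w(p+o_w),$$
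which is again affine or exponential. A price $p$ at the new node *expands* to the prices $p+o_v$ and $p+o_w$.

**Lemma 7. (Contraction lemma).** *Let $e$ be as in Lemma 6. Expansion maps the equilibrium prices of the contracted network one-to-one onto those of $G$. The pair $(x,y)$ induces a compatible pair in the contracted network, and $\rho(x)$ does not increase.*

*Proof.* The deleted loops have nonnegative cost, because $y$ is feasible and $e$ is tight for $y$. So the feasible prices of the contracted network correspond exactly to the feasible prices of $G$ for which $e$ is tight. On these prices the two functions $\Phi$ differ by a constant. The first claim now follows from Lemmas 1 and 6.

Tight arcs stay tight, so $(x,y)$ induces a compatible pair, and an equilibrium induces an equilibrium. Thus both $z(x)$ and $z^*$ change by adding the entries of $v$ and $w$. This cannot increase $\rho(x)$. □

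By Lemma 7, abundant arcs can be contracted one at a time until none remains. The symbols $n$, $m$, $C$, $R$ and $\varepsilon$ always refer to the input network. Feasible prices of a contracted network expand to feasible prices of the input network, so they are bounded by $nC$. All the preceding lemmas therefore apply to contracted networks, which may have parallel arcs.

## 6 Skipping empty scales

Let $\lambda$ be the least $\delta\ge0$ for which some pair $(0,y)$ is a $\delta$-equilibrium. It depends only on the current network. Using equilibrium prices for $y$ shows that
$$\lambda\le\max_{i\ne r}|z_i^*| . \tag{3}$$
If only the root remains, then $\lambda=0$. This section shows how to maintain $\lambda$ under contractions.

Let $d$ denote distances in the current network. Put $\alpha_i=-d(i,r)$ and $\beta_i=d(r,i)$. Both $\alpha$ and $\beta$ are feasible, and all feasible prices lie between them. Let
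$$\lambda_0=\max_{i\ne r}\ \min_{\alpha_i\le p\le\beta_i}|S_i(p)| .$$

For elastic nodes $i,j$ and a real $D$, let $\sigma_{ij}(D)=S_i(p)$, where $p$ solves
$$S_i(p)+S_j(p+D)=0 . \tag{4}$$
This is the amount that $i$ would ship to $j$ at price difference $D$ if the two were alone. Equation (4) has a unique solution unless the network is exponential and $b_i+b_j\ge0$. In that case let $\sigma_{ij}=-\infty$. The function $\sigma_{ij}$ is nonincreasing.

**Lemma 8.** *We have $\lambda=\max\{\lambda_0,\ \max_{i,j}\sigma_{ij}(d(i,j))\}$, where $i$ and $j$ range over the elastic nodes. Given $\lambda$, prices attaining it can be found with $O(1)$ shortest path computations.*

*Proof.* Clearly $\lambda\ge\lambda_0$. Fix $\delta\ge\lambda_0$. Let $[L_i,H_i]$ be the nonempty interval of prices $p\in[\alpha_i,\beta_i]$ with $|S_i(p)|\le\delta$. For the root, and for nodes that are not elastic, it is all of $[\alpha_i,\beta_i]$. Feasible prices with $L\le y\le H$ exist if and only if
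$$L_j\le H_i+d(i,j)\qquad\text{for all } i,j . \tag{5}$$
When (5) holds, we may take $y_j=\min_i\{H_i+d(i,j)\}$. Write $D=d(i,j)$. We show that $(i,j)$ violates (5) exactly when both nodes are elastic and $\sigma_{ij}(D)>\delta$.

Suppose $\sigma_{ij}(D)>\delta$, and let $p$ solve (4). Then $S_i(p)>\delta$ and $S_j(p+D)<-\delta$. So $H_i<p$ and $p+D<L_j$, and (5) fails.

Conversely, suppose $L_j>H_i+D$. Since $\beta_j\le\beta_i+D$, we have $H_i<\beta_i$. Since $\alpha_j\le\alpha_i+D$, we have $L_j>\alpha_j$. So both nodes are elastic, $S_i(H_i)=\delta$, and $S_j(L_j)=-\delta$. The left side of (4) is negative at $H_i$ and positive at $L_j-D$. Hence its root exceeds $H_i$, and $\sigma_{ij}(D)>\delta$. □

Recomputing all pairs after each contraction would be too slow. Instead, we assign each shortest path to its most recently created node, a device known from dynamic graph algorithms [13].

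**Lemma 9.** *The value $\lambda$ can be maintained through all contractions in $O(nm+n^2\log^2n)$ total time.*

*Proof.* Regard the input nodes as created at the start. Fewer than $2n$ nodes are ever created. When node $h$ is created, we run two shortest path computations. They give $d_h^-(i)=d(i,h)$ and $d_h^+(i)=d(h,i)$ for every elastic node $i$ then present. These numbers are never updated.

As functions of $t=\varphi(p)$, the expressions
$$S_i(p-d_h^-(i))\qquad\text{and}\qquad -S_j(p+d_h^+(j))$$
are lines of positive and negative slope, respectively. They cross at height $\sigma_{ij}(d_h^-(i)+d_h^+(j))$. The only exception occurs in an exponential network when they cross at some $t\le0$. The height is then at most $b_i$, and hence at most $\lambda_0$. Let $\lambda_h$ be the largest crossing height over the recorded nodes $i,j$ that still exist.

We claim that $\lambda=\max\{\lambda_0,\max_h\lambda_h\}$, where $h$ ranges over the current nodes. Contraction does not increase distances between surviving nodes. So $d_h^-(i)+d_h^+(j)\ge d(i,j)$, and Lemma 8 gives $\lambda_h\le\lambda$.

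For the other direction, take a current shortest path from $i$ to $j$. Let $h$ be its most recently created node, which may be an endpoint. The whole path existed, with the same costs, when $h$ was created. Thus $d_h^-(i)+d_h^+(j)=d(i,j)$, and the claim follows.

To maintain $\lambda_h$, represent the line $at+b$ by the point $(a,b)$. Two lines of opposite slopes cross at the height at which the segment between their points meets the vertical axis. Therefore $\lambda_h$ is the height of the upper convex hull of the points at $a=0$. The structure of Overmars and van Leeuwen [19] maintains the convex hull of $O(n)$ points in $O(\log^2n)$ time per insertion or deletion. It allows this height to be found by binary search in $O(\log n)$ time.

We keep one such structure for each current node $h$. When a node disappears, we delete its points from all structures. There are $O(n^2)$ insertions, deletions and queries in total. After each contraction, $\lambda_0$ is recomputed with two more shortest path computations. □

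## 7 Equilibria in $O(n\log n\,(m+n\log n))$ time

**Procedure** *find-equilibrium*;

1. find feasible prices $y$ by the Bellman–Ford algorithm; $x:=0$; $\Delta:=\lambda$
2. **while** $\lambda>0$ **do**
3. &emsp; $(x,y):=$ *balance*$(x,y,\Delta)$
4. &emsp; **if** $z(x)=0$ **then** $x:=0$; $\Delta:=\min\{\lambda,\Delta/2\}$
5. &emsp; **else** contract abundant arcs until none remains, updating $\lambda$; $\Delta:=\Delta/2$
6. find $y$ such that $(0,y)$ is an equilibrium, and expand $y$ to the input network
7. find a flow on the tight arcs with $z_i=S_i(y_i)$ for all $i\ne r$

Each pass through the loop is a phase. The critical nodes of a phase are the $\Delta$-critical nodes of the network on which Step 3 is run.

**Theorem 1.** *The number of critical nodes, summed over all phases, is $O(n\log n)$. The number of phases is also $O(n\log n)$.*

*Proof.* The value $z_i^*$ does not change while node $i$ exists. Suppose $i$ is critical in a phase with parameter $\Delta$, and still exists $\lceil\log_2(4n^4)\rceil$ phases later. Let $\Delta'$ be the parameter at that time. Then
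$$|z_i^*|\ge\Delta/(2n)\ge2n^3\Delta' .$$
After Step 3 of that phase, $|z_i-z_i^*|\le\rho(x)<n\Delta'$, and so $|z_i|\ge n^3\Delta'$. There are at most $n^2$ arcs, so some arc incident to $i$ is abundant. Node $i$ therefore disappears in Step 5. Since fewer than $2n$ nodes are ever created, the first claim follows.

By Lemma 4, a phase without critical nodes ends in Step 4. The next phase then has $\Delta\le\lambda$, and by (3) it has a critical node. This proves the second claim. □

**Theorem 2.** *Let $G$ be a strongly connected affine or exponential supply network without negative cycles. Procedure find-equilibrium computes an equilibrium of $G$ in $O(n\log n\,(m+n\log n))$ time. It is strongly polynomial.*

*Proof.* By Theorem 1 the loop ends, and then $\lambda=0$. By Lemmas 7 and 8, Step 6 finds equilibrium prices for the input network. The flow sought in Step 7 therefore exists. It is found by one max flow computation, in $O(nm)$ time [14, 18].

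Consider a phase with parameter $\Delta$ and $k$ critical nodes. Let $x^0$ be its initial flow. There are two cases.

First suppose that the preceding phase ended in Step 5 and had $k'$ critical nodes. Lemmas 4 and 7 give $\rho(x^0)\le(2k'+1)\Delta$.

Otherwise the phase is the first one or follows Step 4, and $x^0=0$. We claim that $\lambda\le2\Delta$. This is clear in the first phase. If a phase with parameter $\Delta'$ ends in Step 4, then $(0,y)$ is a $\Delta'$-equilibrium, so $\lambda\le\Delta'$. Hence $\Delta=\min\{\lambda,\Delta'/2\}\ge\lambda/2$. Now apply Lemma 3 to a $\lambda$-equilibrium with zero flow:
$$\rho(0)\le\sum_{i\ne r}\min\{|z_i^*|,\lambda\}\le(2k+\tfrac12)\Delta .$$
Put $k'=0$ in this case.

In both cases, Lemmas 4 and 5 bound the number of augmentations in the phase by $3k+2k'+2$. By Theorem 1, all calls of *balance* together use $O(n\log n)$ shortest path computations. Step 1 and the contractions take $O(nm)$ time, apart from the computation of $\lambda$, which is covered by Lemma 9. The size of the numbers is bounded in Appendix B. □

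## 8 A faster implementation on a compact network

When a few nodes meet every arc, the remaining nodes can be replaced by pseudo-arcs, in the spirit of the compact networks of [18].

**Theorem 3.** *In the setting of Theorem 2, suppose we are given a set of $k$ nodes that contains the root, every elastic node, and an endpoint of every arc. Then an equilibrium can be found in $O(nk^2\log^2n)$ time.*

*Proof.* Call the given nodes, and all nodes created by contraction, *core* nodes. Call the others *outer* nodes. Every contraction involves a core node, so there are never more than $k$ core nodes. Outer nodes have constant supplies and are pairwise nonadjacent.

After each contraction we keep one cheapest arc from every set of parallel arcs and move all their flow onto it. Arcs with positive flow are tight, and hence cheapest. So this changes neither $z$, nor compatibility, nor the feasible prices. Each outer node then has $O(k)$ incident arcs.

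*The compact network.* For each ordered pair of core nodes, a heap stores the residual paths between them that have one arc, or two arcs through an outer node. A second heap stores those paths that use no reversed arc. Each core node $v$ has two further heaps, over its residual arcs from and to outer nodes. Their keys are $\mathrm{ask}(i)+\mathrm{cost}(i,v)$ and $\mathrm{cost}(v,j)-\mathrm{bid}(j)$. There are $O(nk^2)$ entries initially.

*Augmentations.* Every path between distinct nodes contains a core node. So Dijkstra's algorithm, run on the heap minima, finds $f$ on the core nodes and decides whether a positive gain exists in $O(k^2)$ time. If so, it also finds a walk of maximum gain. The walk has $O(k)$ arcs, and we remove its cycles, which have cost zero. Augmenting changes $O(k)$ residual arcs, each of which occurs in $O(k)$ heap entries. An iteration of *balance* thus takes $O(k^2\log n)$ time.

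*Changes of $\Delta$.* The ask and bid prices of an outer node are $\pm R$, and depend only on how $b_i-z_i$ compares with $\pm\delta$. While $z_i$ is fixed, they change at most once as $\delta$ decreases. Hence there are $O(n\log n)$ such changes in total. Heaps keyed by $b_i-z_i$ detect them, and each costs $O(k\log n)$ time. A heap of arc flows detects abundant arcs, and a counter detects $z=0$. Resetting $x$ in Step 4 is charged to the augmentations.

*Contractions.* When an outer node is merged into a core node, we give the core node offset zero. Only $O(k^2)$ heap entries change. Two core nodes are merged fewer than $k$ times. Each time, we rebuild the $O(k)$ heaps involving the new node in $O(nk\log n)$ time.

*The value $\lambda$.* We keep a table of the distances $d$ between core nodes. After a contraction creates $h$, two runs of Dijkstra's algorithm on the second family of heaps give the distances to and from $h$. Every other entry becomes the minimum of its old value and $d(i,h)+d(h,j)$. An outer node contributes $|b_i|$ to $\lambda_0$, and we keep these values in a heap. Lemma 8 then gives $\lambda$ in $O(k^2+\log n)$ time.

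Finally, $m=O(nk)$, and simple paths have $O(k)$ arcs. So the prices in Steps 1 and 6 need $O(k)$ Bellman–Ford passes. Step 7 needs $O(k)$ blocking flows, each taking $O(m\log n)$ time [22]. The $O(n\log n)$ iterations of *balance* dominate the running time. □

## 9 Capacities and quadratic costs

We now allow an arbitrary directed graph with capacities $u_{ij}\in(0,\infty]$. An equilibrium has $0\le x\le u$, $y_r=0$ and $z_i=S_i(y_i)$ for $i\neq r$, and satisfies
$$x_{ij}>0\ \Rightarrow\ y_j-y_i\ge c_{ij},\qquad x_{ij}<u_{ij}\ \Rightarrow\ y_j-y_i\le c_{ij}.$$
An equilibrium need not exist. Call $M_0\ge0$ a *price bound* if, whenever an equilibrium exists, there is one with $|y_i|\le M_0$ at all elastic nodes.

**Theorem 4.** *Let $n'$ be the number of nodes plus the number of arcs of finite capacity. In $O(n'\log n'\,(m+n'\log n'))$ time one can find an equilibrium, or decide that none exists, in*

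1. *any affine network, and*
2. *any exponential network for which a price bound is given.*

*Proof.* Replace each arc $(i,j)$ of finite capacity $u$ by a new node $t$ with constant supply $-u$. Add an arc $(i,t)$ of cost $c_{ij}$ and an arc $(j,t)$ of cost $0$. Add $u$ to $S_j$ unless $j=r$. The two new arcs carry $x_{ij}$ and $u-x_{ij}$, and $y_t=\min\{y_i+c_{ij},y_j\}$. Equilibria correspond, with the same prices at the elastic nodes.

From here on, $n$ and $C$ refer to this uncapacitated network. If it has a negative cycle, there is no equilibrium. Otherwise we discard loops and all but the cheapest of parallel arcs.

In the affine case a price bound is easy to compute. Consider an equilibrium and a connected component of its arcs with positive flow. Prices in the component differ by at most $nC$. Either it contains the root, or $\sum(a_iy_i+b_i)=0$ over its nodes. So we may take $M_0=nC+\sum_i|b_i|/a_{\min}$, where $a_{\min}$ is the least positive $a_i$. If no node is elastic, take $M_0=0$.

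Next, suppose an equilibrium exists, and choose one that obeys the price bound. Consider a connected component of its tight arcs that contains no elastic node and no node of price zero. Shift all its prices in the direction that moves one of them toward zero. Stop when a price reaches zero or another arc becomes tight. The pair remains an equilibrium, and the number of such components drops. Repeating this gives an equilibrium with $|y_i|\le M_0+nC$ at every node.

Add artificial arcs $(i,r)$ and $(r,i)$ of cost $M>M_0+nC$ for every $i\ne r$, again keeping only the cheaper of parallel arcs. The result is strongly connected and has no negative cycle. Apply Theorem 2.

If the computed flow avoids the artificial arcs, we have an equilibrium of the given network. Conversely, suppose the given network has an equilibrium. The one constructed above is also an equilibrium of the enlarged network, and no artificial arc is tight for it. Every equilibrium flow is compatible with its prices, so the computed flow avoids the artificial arcs. □

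**Corollary 1.** *Consider a min cost flow problem with arc costs $c_ex_e+\frac12q_ex_e^2$, where $q_e\ge0$. Suppose all arcs with $q_e>0$ meet a common node. Let $n'$ be the number of nodes plus the number of capacitated or quadratic arcs. The problem can be solved in $O(n'\log n'\,(m+n'\log n'))$ time.*

*Proof.* Make the common node the root, and give the other nodes their constant supplies. Detach each quadratic arc $e$ from the root and attach it to a new node with supply $p/q_e$. That node has price $q_ex_e$ if it is the tail of $e$, and $-q_ex_e$ if it is the head. The equilibrium conditions are then the optimality conditions of the flow problem. Apply Theorem 4. □

## 10 Fisher markets

We treat the market variants together. There are $n$ buyers and goods in total, of which $g$ are goods.

- Buyer $i$ has a budget $B_i>0$. Some buyers may be *quasi-linear*, which means that they may keep money, at utility $1$ per unit.
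- One unit of each good $j$ is available. Its seller has an *earning limit* $\ell_j\in(0,\infty]$.
- There are $m$ *segments*. On segment $e=(i,j)$, buyer $i$ receives utility $U_e>0$ per unit of good $j$, and may spend at most $D_e\in(0,\infty]$.

Every buyer and every good belongs to some segment. A *market equilibrium* consists of prices $p_j>0$, spending $x_e\in[0,D_e]$, and a number $\theta_i>0$ for each buyer. The number $\theta_i$ is the most she pays for a unit of utility. The conditions are as follows.

1. Each buyer spends her whole budget, except that a quasi-linear buyer may keep part of it.
2. The money spent on good $j$ is $\min\{p_j,\ell_j\}$.
3. For $e=(i,j)$, if $x_e>0$ then $p_j/U_e\le\theta_i$, and if $x_e<D_e$ then $p_j/U_e\ge\theta_i$.
4. A quasi-linear buyer has $\theta_i\le1$, with equality if she keeps money.

On segment $e$ the buyer receives $x_e/p_j$ units of the good. The linear Fisher market is the case in which all $D_e$ and $\ell_j$ are infinite and no buyer is quasi-linear. Finite values of $D_e$ give spending constraint utilities.

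**Theorem 5.** *Let $n'$ be $n$ plus the number of segments with finite $D_e$. A market equilibrium can be found, or shown not to exist, in strongly polynomial time $O(n'\log n'\,(m+n'\log n'))$. If every $D_e$ is infinite, this can also be done in $O(ng^2\log^2n)$ time.*

*Proof.* We build an exponential network with a root $r$ as follows.

- Buyer $i$ is a node with constant supply $-B_i$. If she is quasi-linear, there is an uncapacitated arc $(r,i)$ of cost $0$.
- Good $j$ has a node $j$ with supply $0$ and a node $j^\circ$ with supply $e^p$. They are joined by an arc $(j^\circ,j)$ of cost $0$ and capacity $\ell_j$.
- Segment $e=(i,j)$ is an arc $(j,i)$ of cost $-\ln U_e$ and capacity $D_e$. This cost is stored as $1/U_e$.

Put $p_j=e^{y_j}$ and $\theta_i=e^{y_i}$. Balance at the buyers is condition 1. The conditions on the segment arcs and root arcs are conditions 3 and 4.

The flow on $(j^\circ,j)$ is the money spent on $j$, and it equals $I_j=e^{y_{j^\circ}}>0$. The conditions on this arc say that $I_j\le\min\{p_j,\ell_j\}$, and that $I_j=p_j$ if $I_j<\ell_j$. This is condition 2. Thus market equilibria are exactly the equilibria of the network.

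It remains to supply a price bound, that is, to bound each $I_j$ from both sides. Clearly $I_j\le\sum_iB_i$. For a lower bound, take a segment $e=(i,j)$. If $I_j=\ell_j$ or $x_e=D_e$, then $I_j\ge\min\{\ell_j,D_e\}$. Otherwise $I_j=p_j\ge U_e\theta_i$.

If buyer $i$ keeps money, then $\theta_i=1$. If she does not, she spends at least $B_i/m$ on some segment $e'=(i,j')$. Then $\theta_i\ge p_{j'}/U_{e'}\ge B_i/(mU_{\max})$, where $U_{\max}$ is the largest utility. In all cases,
$$I_j\ge\min\Big\{\ell_j,\ D_e,\ U_e,\ \frac{U_eB_i}{mU_{\max}}\Big\}.$$
This gives $e^{M_0}$ in $O(m)$ operations. Theorem 4 proves the first bound.

If every $D_e$ is infinite, the uncapacitated network in the proof of Theorem 4 has at most $3g+1$ nodes other than the buyers. These nodes meet every arc and include the root and all elastic nodes. We keep only the best segment for each buyer and good. The network is acyclic before the artificial arcs are added, so no test for negative cycles is needed. Theorem 3 gives the second bound. □

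Without spending constraints $n'=n$, and with them $n'=O(m)$. This establishes the three bounds stated in the introduction.

## A Running times of market equilibrium algorithms

Table 1: Strongly polynomial algorithms for Fisher markets

| # | Utilities | Due to | Running time |
|---|---|---|---|
| 1 | Linear | Orlin [17] | $O(n^4\log n)$ |
| 2 | Linear | Végh [24] | $O(n^4+n^2(m+n\log n)\log n)$ |
| 3 | Linear or quasi-linear | This paper | $O(n\log n\,(m+n\log n))$ |
| 4 | Linear or quasi-linear, $g$ goods | This paper | $O(ng^2\log^2n)$ |
| 5 | Spending constraint | Végh [24] | $O(mn^3+m^2(m+n\log n)\log m)$ |
| 6 | Spending constraint | This paper | $O(m^2\log^2m)$ |

## B The size of the numbers

Suppose the input is rational. We show that every stored number is given by an arithmetic formula of polynomial size in the input numbers. Its numerator and denominator then have polynomial length, even if fractions are never reduced.

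*Costs and supplies.* The contracted arcs form a forest in the input network. The accumulated offset of an input node is a signed sum of input costs along a path of this forest. After a contraction we recompute offsets, costs and supply coefficients from the input, in $O(m)$ time. In Section 8, when an outer node is absorbed, only its own offset and arcs need to be computed. So all these quantities have formulas of polynomial size. The same holds for $M$ and $R$. In the exponential case, for example, we may take $e^R=2(e^C)^n$.

*Labels.* In Dijkstra's algorithm we store a label as an initial label plus the current costs along a path. Earlier prices are used only to compare labels. Hence the size of a label does not depend on the size of earlier prices.

*The scale.* The value $\lambda$ is a formula of constant size in supply coefficients and distances, taken from the current network or an earlier one. Each $\Delta$ is one such value, halved $O(n\log n)$ times.

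*Flows.* After Step 5, every arc carries fewer than $2n$ units of the new $\Delta$, and a phase adds $O(n)$ units. So an arc flow or net outflow is stored as an integer of size $n^{O(1)}$ times the value of $\Delta$ at its last change. Ask and bid prices are formulas of constant size in these numbers, the supply coefficients and $R$.

Finally, we multiply the supplies in Step 7 by the product of their denominators. The last max flow problem then has integer data of polynomial length.
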